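\documentclass[journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}

\newcommand{\cb}[1]{\boldsymbol{#1}}
\newcommand{\bx}{\cb{x}}
\newcommand{\bv}{\cb{v}}
\newcommand{\bw}{\cb{w}}
\newcommand{\bX}{\cb{X}}
\newcommand{\bK}{\cb{K}}
\newcommand{\bM}{\cb{M}}
\newcommand{\bH}{\cb{H}}
\newcommand{\bXc}{\cb{X}_{\mathrm{c}}}
\newcommand{\bKc}{\cb{K}_{\mathrm{c}}}
\newcommand{\bmu}{\cb{\mu}}
\newcommand{\balpha}{\cb{\alpha}}
\newcommand{\bomega}{\cb{\omega}}
\newcommand{\bDelta}{\cb{\Delta}}
\newcommand{\bone}{\cb{1}}
\newcommand{\lc}[1]{\lambda_{\mathrm{c}\,#1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Data centering and eigenvalue interlacing:\\ a proof by deflation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
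Some spectral methods in machine learning center the data, and others do not. The main link between the two families, given by Honeine, is that the eigenvalues of the centered Gram matrix interlace those of the non-centered one. The original proof quotes a separation theorem for singular values, which is a form of Cauchy's interlacing theorem. The usual proofs of the latter rely on the min-max principle, on intersecting spans of eigenvectors, on inertia, or on characteristic polynomials.

We give a proof that uses none of these tools. Its only estimate is that a maximum cannot grow when its domain shrinks. This settles the largest eigenvalue, and a one-line induction, which deflates a single eigenvector, settles the others. No assumption is made on the rank or on the multiplicities. The lower bounds on the sums of the largest centered eigenvalues follow by taking a trace, so the Schur--Horn Theorem is not needed either. The argument also applies to weighted means and to multidimensional scaling.
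\end{abstract}

\section{Introduction}

Kernel methods often extract their features from the eigenvectors of a Gram matrix. Principal component analysis (PCA) and its kernel version first move the origin to the mean of the samples \cite{Hotelling,KPCA}. Entropy component analysis leaves the origin in place, because the mean carries the quantity to be estimated \cite{KECA}. To compare such methods, one needs to know how far centering can move the spectrum.

The main theorem of Honeine's study \cite[Theorem~3]{Honeine} answers this question: the $j$-th centered eigenvalue lies between the $j$-th and the $(j+1)$-th non-centered ones. A companion result \cite[Theorem~8]{Honeine} bounds the sums of the largest centered eigenvalues from below. In both proofs the essential inequality is imported, from a separation theorem \cite[Theorem~5.9]{Yanai} in the first case and from the Schur--Horn Theorem in the second.

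In this paper, we prove both results in full, assuming only that a real symmetric matrix has an orthonormal basis of eigenvectors. The idea is that centering and deflation are operations of the same kind. Each restricts a quadratic form to a hyperplane, orthogonal to the all-ones vector for centering and to the first eigenvector for deflation. The effect of deflation is known exactly: it removes the largest eigenvalue. Since the two hyperplanes share a hyperplane, an induction on the dimension compares the unknown spectrum with the known one.

\subsection*{Related work}

Cadima and Jolliffe \cite{Cadima} compared centered and non-centered PCA through the outer product matrices, and the Gram matrices were treated in \cite{Honeine}. The proof by the separation theorem reappears in \cite[Appendix~H]{Szolnoky}. Kim and You \cite{Kim} approach interlacing through the secular equation of a rank-one update.

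The underlying fact is Cauchy's interlacing theorem of 1829, which has many proofs. Most often it is deduced from the Courant--Fischer Theorem, as in the recent account \cite{Garcia}. Hwang \cite{Hwang} follows the sign changes of a characteristic polynomial, with additional work for degenerate cases. Fisk's two-sentence proof \cite{Fisk} quotes a characterization of interlacing polynomials, which carries the difficulty. Zheng \emph{et al.} \cite{Zheng} combine a Schur complement with the law of inertia. The simplest self-contained proof that we know is that of Ikebe, Inagaki and Miyamoto \cite{Ikebe}, which finds a vector common to two spans of eigenvectors. It is the closest earlier work, and we compare it with ours in Section~\ref{sec:compare}.

Our ingredients are classical. Maximizing and then deflating is the usual construction of principal components \cite{Hotelling}. Changing the sign of the matrix is a standard device, and so is the passage from interlacing to Schur's inequalities \cite[Section~4.3]{Horn}. Inductions over hyperplanes occur in proofs of the theorems of Wielandt and Lidskii \cite[Chapter~III]{Bhatia}, where interlacing serves as a known tool. Our contribution is the step \eqref{eq:chain} below, by which interlacing follows from its own lower-dimensional case. We are not aware of an earlier appearance of this step, although we cannot rule one out for so old a theorem.

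\subsection*{Notation}

All matrices are real. Eigenvalues are listed in non-increasing order, with multiplicity, and $\lambda_j(\bM)$ is the $j$-th eigenvalue of a symmetric matrix $\bM$. The vector $\bone\in\R^n$ has all entries equal to one, and $\bone^\perp$ is its orthogonal complement. A \emph{hyperplane} of a space of dimension $m$ is a linear subspace of dimension $m-1$.

\section{Non-centered and centered data}

Let $\bX=[\bx_1~\cdots~\bx_n]$ hold $n$ samples from $\R^d$, with mean $\bmu=\frac1n\bX\bone$. The Gram matrix $\bK=\bX^\top\bX$ has eigenvalues $\lambda_1,\ldots,\lambda_n$ and corresponding orthonormal eigenvectors $\balpha_1,\ldots,\balpha_n$.

Let $\bH=\mathbf{I}-\frac1n\bone\bone^\top$ be the orthogonal projection onto $\bone^\perp$. The centered data are $\bXc=\bX-\bmu\bone^\top=\bX\bH$, and their Gram matrix is
\begin{equation}\label{eq:Kc}
  \bKc=\bXc^\top\bXc=\bH\bK\bH .
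\end{equation}
Its eigenvalues $\lc{1},\ldots,\lc{n}$ are non-negative. Every positive semidefinite matrix can be written as $\bX^\top\bX$, so this setting includes kernel matrices centered in the feature space.

\section{Main results}

We first recall what the eigenvalues of a matrix on a subspace are. We then treat the Gram matrix, and finally the covariance matrix.

\subsubsection*{Background on restrictions to a subspace}

Fix a symmetric $n$-by-$n$ matrix $\bM$. Its \emph{restriction} to a subspace $\cW\subseteq\R^n$ is the map on $\cW$ that applies $\bM$ and projects the result orthogonally onto $\cW$. In an orthonormal basis $\bv_1,\ldots,\bv_m$ of $\cW$, this map has the symmetric matrix $[\bv_i^\top\bM\bv_k]$. We denote its eigenvalues by $\lambda_1(\cW),\ldots,\lambda_m(\cW)$.

Choose the basis that makes this matrix diagonal, with its eigenvalues in order. Three facts can be read from it.
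\begin{itemize}
\item[(a)] \emph{Maximum.} The largest value of $\bv^\top\bM\bv$ over unit vectors $\bv\in\cW$ is $\lambda_1(\cW)$. Indeed, these values are the averages $\sum_i c_i^2\lambda_i(\cW)$ with $\sum_i c_i^2=1$.
\item[(b)] \emph{Deflation.} On the hyperplane $\cW'$ spanned by $\bv_2,\ldots,\bv_m$, we have $\lambda_{j-1}(\cW')=\lambda_j(\cW)$ for $j\geq2$, since the diagonal matrix loses its first row and column.
\item[(c)] \emph{Sign.} Replacing $\bM$ by $-\bM$ negates the eigenvalues and reverses their order.
\end{itemize}

\subsection{Inner product matrices}

\subsubsection{Interlacing of the eigenvalues}

\begin{theorem}[Cauchy]\label{th:cauchy}
Let $\bM$ be symmetric, let $\cW$ be a subspace of dimension $m$, and let $\cV$ be a hyperplane of $\cW$. Then, for $1\leq j<m$,
\begin{equation*}
  \lambda_{j+1}(\cW)\leq\lambda_j(\cV)\leq\lambda_j(\cW).
\end{equation*}
\end{theorem}

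\begin{proof}
We use induction on $m$, for all $\bM$ at once; the case $m=1$ is empty. By (c), the left inequality is the right one for $-\bM$ at the index $m-j$, so it suffices to prove the right one. For $j=1$ it follows from (a).

For $j\geq2$, let $\cU$ be a hyperplane of both $\cV$ and $\cW'$: their intersection if they differ, and any hyperplane of $\cV$ otherwise. The induction hypothesis, for $\cU\subset\cV$ and then for $\cU\subset\cW'$, gives with (b)
\begin{equation}\label{eq:chain}
  \lambda_j(\cV)\leq\lambda_{j-1}(\cU)\leq\lambda_{j-1}(\cW')=\lambda_j(\cW),
\end{equation}
as required.
\end{proof}

The main theorem of \cite{Honeine} is the case of the hyperplane $\bone^\perp$.

\begin{theorem}[{\cite[Theorem~3]{Honeine}}]\label{th:main}
For any data matrix $\bX$, we have $\lc{n}=0$ and
\begin{equation*}
  \lambda_1\geq\lc{1}\geq\lambda_2\geq\lc{2}\geq\cdots\geq\lambda_n\geq\lc{n}.
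\end{equation*}
\end{theorem}

\begin{proof}
Take $\bM=\bK$. By \eqref{eq:Kc}, the matrix $\bKc$ sends $\bone$ to zero and acts on $\bone^\perp$ as the restriction of $\bM$. It has no negative eigenvalue, so $\lc{n}=0\leq\lambda_n$ and $\lc{j}=\lambda_j(\bone^\perp)$ for $j<n$. Now apply Theorem~\ref{th:cauchy} with $\cW=\R^n$ and $\cV=\bone^\perp$.
\end{proof}

\subsubsection{Comparison with the intersection proof}\label{sec:compare}

To obtain $\lambda_j(\cV)\leq\lambda_j(\cW)$, the argument of \cite{Ikebe} takes the span of the first $j$ eigenvectors on $\cV$ and the span of the last $m-j+1$ eigenvectors on $\cW$. It bounds the quadratic form from below on the first span and from above on the second. It then shows, by counting dimensions, that the two spans contain a common unit vector, and evaluates the form there. Proofs that quote the Courant--Fischer Theorem place the same work inside that theorem.

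Our proof has no such test vector, and never relates an eigenvector on $\cV$ to an eigenvector on $\cW$. It makes no estimate of the form against an intermediate eigenvalue: the form enters only through the maximum in (a). All that is left of the dimension count is that one non-trivial linear equation lowers the dimension by one. The two proofs take about the same space on the page, and ours has the cost of an induction. The simplification lies in what is used, namely the two operations that define PCA, maximization and deflation.

\subsubsection{Bounds on sums of eigenvalues}

Let $\bv_1,\ldots,\bv_t$ be orthonormal vectors, with span $\cV$. Enlarge $\cV$ to the whole space, one dimension at a time. Theorem~\ref{th:cauchy}, applied at each step, gives $\lambda_j(\cV)\leq\lambda_j(\bM)$ for $j\leq t$. The trace of the restriction to $\cV$ therefore satisfies
\begin{equation}\label{eq:trace}
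  \sum_{i=1}^t\bv_i^\top\bM\bv_i=\sum_{j=1}^t\lambda_j(\cV)\leq\sum_{j=1}^t\lambda_j(\bM),
\end{equation}
with equality when $\cV$ is the whole space. This is the classical inequality of Schur and Ky Fan.

\begin{theorem}[{\cite[Theorem~8]{Honeine}}]\label{th:sums}
Let $d_1'\geq\cdots\geq d_n'$ be the numbers
\begin{equation*}
  d_i=\lambda_i+\big(\|\bmu\|^2-\tfrac2n\lambda_i\big)(\balpha_i^\top\bone)^2
\end{equation*}
after sorting. Then $\sum_{i=1}^t d_i'\leq\sum_{i=1}^t\lc{i}$ for $1\leq t\leq n$, with equality for $t=n$.
\end{theorem}

\begin{proof}
Since $\bmu^\top\bX\balpha_i=\frac1n\bone^\top\bK\balpha_i=\frac1n\lambda_i\,\balpha_i^\top\bone$, expanding the square gives
\begin{equation*}
  \balpha_i^\top\bKc\balpha_i=\|\bX\balpha_i-(\balpha_i^\top\bone)\,\bmu\|^2=d_i .
\end{equation*}
Apply \eqref{eq:trace} to $\bM=\bKc$ and to the $t$ vectors $\balpha_i$ with the largest $d_i$.
\end{proof}

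\subsection{Outer product matrices}

Multiplied by $n$, the covariance matrix is $\bXc\bXc^\top=\bX\bX^\top-n\bmu\bmu^\top$. The matrices $\bX\bX^\top$ and $\bXc\bXc^\top$ have the same non-zero eigenvalues as $\bK$ and $\bKc$, respectively. Set $\lambda_i=\lc{i}=0$ for $i>n$, and let $\bw_1,\ldots,\bw_d$ be orthonormal eigenvectors of $\bX\bX^\top$ for $\lambda_1,\ldots,\lambda_d$. Inequality \eqref{eq:trace}, used in $\R^d$ with $\bM=\bXc\bXc^\top$, gives
\begin{equation*}
  \sum_{i\in I}\big(\lambda_i-n(\bw_i^\top\bmu)^2\big)\leq\sum_{j=1}^{|I|}\lc{j}
\end{equation*}
for every $I\subseteq\{1,\ldots,d\}$. This is \cite[Theorem~12]{Honeine}, and the choice $I=\{1\}$ is \cite[Theorem~13]{Honeine}.

\section{Other forms of centering}

The same theorems cover two of the extensions considered in \cite[Section~4]{Honeine}.

\subsection{Weighted means}

Let $\bomega^\top\bone=1$, and let $\bK_{\omega}$ be the Gram matrix of the shifted data $\bX-\bX\bomega\bone^\top$. A translation does not change the centered data. Hence Theorem~\ref{th:main} applies to $\bK$ and to $\bK_{\omega}$ with the same matrix $\bKc$, and for $j<n$
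\begin{equation*}
  \max\{\lambda_{j+1},\lambda_{j+1}(\bK_{\omega})\}\leq\lc{j}\leq\min\{\lambda_j,\lambda_j(\bK_{\omega})\}.
\end{equation*}
It is stated in \cite[Section~4.1]{Honeine} that interlacing carries over unchanged to a weighted mean. The lower bound $\lambda_{j+1}\leq\lambda_j(\bK_{\omega})$ does, as just shown, but the upper bound $\lambda_j(\bK_{\omega})\leq\lambda_j$ can fail. For $\bX=[1~~{-1}]$ and $\bomega=(1,0)^\top$, the shifted data are $[0~~{-2}]$, so that $\lambda_1(\bK_{\omega})=4$ while $\lambda_1=2$.

\subsection{Distance matrices}

Multidimensional scaling starts from the matrix $\bDelta$ with entries $-\frac12\|\bx_i-\bx_k\|^2$, for which $\bH\bDelta\bH=\bKc$. Theorem~\ref{th:cauchy} does not require $\bM$ to be positive semidefinite. Taking $\bM=\bDelta$ in the proof of Theorem~\ref{th:main}, we get for $j<n$
\begin{equation*}
  \lambda_{j+1}(\bDelta)\leq\lc{j}\leq\lambda_j(\bDelta).
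\end{equation*}
The index shifts by one here, whereas the bound on singular values in \cite[Section~4.3]{Honeine} has a shift of two.

\section{A worked example}

Let $\bX=\mathrm{diag}(3,2,1)$, so that $\bK=\mathrm{diag}(9,4,1)$. The vectors $(3,-2,-1)^\top$, $(1,4,-5)^\top$ and $\bone$ are eigenvectors of $\bKc$, with eigenvalues $7$, $\frac73$ and $0$.

Fact (a) gives $7\leq9$ and, applied to $-\bK$, it gives $1\leq\frac73$. Deflating $\bK$ sets the first coordinate to zero. The line $\cU$ is then spanned by $(0,1,-1)^\top$, and \eqref{eq:chain} reads $\frac73\leq\frac52\leq4$. Deflating $-\bK$ sets the third coordinate to zero. The line $\cU$ is then spanned by $(1,-1,0)^\top$, and \eqref{eq:chain} becomes $7\geq\frac{13}{2}\geq4$ once the signs are restored. Altogether,
\begin{equation*}
  9\geq\mathbf{7}\geq4\geq\mathbf{7/3}\geq1\geq\mathbf{0},
\end{equation*}
with the centered eigenvalues in bold.

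\section{Final remarks}

We obtained the interlacing of centered and non-centered eigenvalues by comparing centering with deflation on a common hyperplane. The single step \eqref{eq:chain} replaces both external theorems behind the eigenvalue bounds of \cite{Honeine}. Repeated eigenvalues, singular Gram matrices and a zero mean require no separate treatment. Since nothing depends on the particular vector $\bone$, the proof applies equally to the removal of any other fixed direction.

\end{document}
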